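# Shrink the Graph: A Short Proof of the Error Bound for Graph Gradual Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) carries a graph neural network (GNN) from a source graph to a target graph through intermediate graphs. The main theorem of Zeng et al. (2026) bounds the target error by the source error, an accumulated training error, and a Fused Gromov–Wasserstein (FGW) path term. Its proof tracks a transport coupling through every layer of the network. We give a short proof that covers node, edge and graph-level tasks at once and requires no transport estimate. First (*error bound*), we shrink each graph linearly to zero. The assumed Hölder condition has exponent $q>1$, so the loss stays constant during the shrinking, and the bound follows even with its path term deleted. Second (*scope*), we show that the theorem is false with its stated constants if the Hölder condition is imposed only on the graphs of the path, and we give correct constants for that setting.

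## 1 Introduction

A GNN trained on one graph may predict poorly on a very different one. Graph GDA responds by choosing a path $\mathcal G_0=\mathcal H_0,\dots,\mathcal H_T=\mathcal G_1$ and retraining the model at each step on its own predictions. For the resulting models $f_0,\dots,f_T$, Zeng et al. (2026, Theorem 1) state the guarantee

$$
\xi(f_T,\mathcal G_1)\le \xi(f_0,\mathcal G_0)+C_{\rm f}\,\delta T+C\sum_{t=1}^T d_{\mathrm{FGW};q,\beta}^{\,q}(\mathcal H_{t-1},\mathcal H_t). \tag{1}
$$

Here $\xi$ is the loss, $\delta$ bounds the change in predictions at each step, and $C,\beta$ are explicit constants.

Most of their proof establishes Hölder continuity of the loss in the FGW distance. It derives a recursion over layers for a general coupling, solves the recursion, and optimizes the coupling, with a separate calculation for each task. This leads us to ask:

*How much of this analysis does the bound need?*

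**Contributions.** We show that none of it is needed. First (*error bound*), we prove that under the hypotheses of (1), each model has the same loss on every graph. The proof uses only that Lipschitz maps compose and that a function with zero derivative is constant. Adding up the $T$ training errors then gives (1) without its last term, and hence (1) itself for all three tasks with the stated constants. Second (*optimal path*), we recover Theorem 2 of Zeng et al. Third (*scope*), we examine the Hölder hypothesis, whose strength is the reason the proof is short. Restricting it to one path makes (1) false, and we repair the constants for that case. The first part is independent of the other two.

## 2 Related Works

**Gradual Domain Adaptation.** Kumar et al. (2020) analyzed gradual self-training. Wang et al. (2022) obtained a bound that is additive along the path and identified geodesics as optimal paths, which He et al. (2023) went on to generate. For graphs, Lei et al. (2026) use FGW interpolation and a Wasserstein bound for Lipschitz losses. The closest work is Zeng et al. (2026), whose argument is the only earlier proof of (1) that we know. The summation over stages in our proof is standard in this literature.

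**Stability of GNNs.** Lipschitz estimates for message passing are well known (Chuang & Jegelka, 2022; Böker et al., 2023). We need only a qualitative version on a fixed node set, which we prove. That a Hölder function of exponent greater than one on an interval is constant is a textbook fact; see Rudin (1976, Chapter 5, Exercise 1) for exponent two. Our contribution is to apply this fact to shrinking graphs, so that it replaces the transport analysis.

## 3 Preliminaries

### 3.1 Notations

A graph $\mathcal G=(\mathcal V,\mathbf A,\mathbf X)$ consists of a finite nonempty node set, a real matrix $\mathbf A\in\mathbb R^{\mathcal V\times\mathcal V}$, and a feature vector $\mathbf X(u)$ at each node. Features and predictions lie in finite-dimensional normed spaces. Nodes carry a probability vector $\mu$, uniform unless specified otherwise. A coupling of two graphs is a coupling of their node weights. The *diagonal coupling* of two graphs with the same nodes and weights matches each node to itself.

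### 3.2 Fused Gromov–Wasserstein (FGW) Space

**Definition 1 (FGW distance; Vayer et al., 2020).** For $q\ge1$ and $\beta\in[0,1]$,

$$
d^{\,q}_{\mathrm{FGW};q,\beta}(\mathcal G,\mathcal G')=\min_\pi\ \mathbb E\Big[\beta\,|\mathbf A(u,u')-\mathbf A'(v,v')|^q+(1-\beta)\|\mathbf X(u)-\mathbf X'(v)\|^q\Big],
$$

where $\pi$ ranges over couplings and $(u,v),(u',v')$ are independent samples from $\pi$.

We abbreviate this distance to $d_\beta$. A *geodesic* from $\mathcal G_0$ to $\mathcal G_1$ is a curve $\gamma$ on $[0,1]$ with these endpoints such that $d_\beta(\gamma(s),\gamma(s'))=|s-s'|\,d_\beta(\mathcal G_0,\mathcal G_1)$.

## 4 Theoretical Foundation

Sections 4.1 and 4.2 restate the setting of Zeng et al. Section 4.3 gives the error bound, Section 4.4 the optimal path, and Section 4.5 the version with a weaker hypothesis.

### 4.1 Problem Setup

A GNN applies $L$ layers of the form $\mathrm{ReLU}\circ\mathrm{Linear}\circ\mathrm{gcn}$. Each layer updates the features and keeps $\mathbf A$ fixed. Write $\mathbf Z$ for the final node embeddings on $\mathcal G$. To treat all tasks together, we call the object of a prediction an *item*.

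| Task | Item $i$ | Prediction $f(\mathcal G)_i$ | Readout constant $R$ |
|---|---|---|---|
| Node-level | a node $u$ | $\mathbf Z(u)$ | $1$ |
| Edge-level | a pair $(u,u')\in\mathcal V^2$ | $\phi(\mathbf Z(u),\mathbf Z(u'))$ | $2C_\phi$ |
| Graph-level | the graph itself | $r(\mathbf Z)$ | $C_{\rm r}$ |

Let $\epsilon(f,\mathcal G,i)$ be the loss at item $i$. Ground-truth labels are absorbed into this notation, and it does not matter how they are assigned. With $\mathbb E_i$ denoting the average over items (under $\mu$ for nodes and $\mu\otimes\mu$ for pairs), set

$$
\xi(f,\mathcal G)=\mathbb E_i\,\epsilon(f,\mathcal G,i),\qquad \|f(\mathcal G)-f'(\mathcal G)\|_{\mathcal Y}=\mathbb E_i\|f(\mathcal G)_i-f'(\mathcal G)_i\|.
$$

### 4.2 Assumptions

Fix $q>1$ and $\alpha\in[0,1]$. The following are Assumptions A–F of Zeng et al. All constants are positive, and the inequalities range over graphs $\mathcal G,\mathcal G'$, their nodes and items, and their couplings $\pi$.

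- **(A) Convolution.** In each layer,
$$\|\mathrm{gcn}(\mathcal G)_u-\mathrm{gcn}(\mathcal G')_v\|^q\le C_{\rm c}^q\,\mathbb E_{(u',v')\sim\pi}\big[\alpha|\mathbf A(u,u')-\mathbf A'(v,v')|^q+(1-\alpha)\|\mathbf X(u')-\mathbf X'(v')\|^q\big].$$
- **(B) Linear maps.** Each map $\mathrm{Linear}(x)=\mathbf Wx+b$ has $\|\mathbf W\|\le C_{\rm lin}$.
- **(C) Change of model.** $|\epsilon(f,\mathcal G,i)-\epsilon(f',\mathcal G,i)|\le C_{\rm f}\|f(\mathcal G)_i-f'(\mathcal G)_i\|$.
- **(D) Change of graph.** $|\epsilon(f,\mathcal G,i)-\epsilon(f,\mathcal G',j)|\le C_{\rm W}\|f(\mathcal G)_i-f(\mathcal G')_j\|^q$.
- **(E) Aggregation (edge-level).** $\|\phi(\mathbf Z(u),\mathbf Z(u'))-\phi(\mathbf Z'(v),\mathbf Z'(v'))\|\le C_\phi\big(\|\mathbf Z(u)-\mathbf Z'(v)\|+\|\mathbf Z(u')-\mathbf Z'(v')\|\big)$.
- **(F) Pooling (graph-level).** $\|r(\mathbf Z)-r(\mathbf Z')\|\le C_{\rm r}\,\mathbb E_{(u,v)\sim\pi}\|\mathbf Z(u)-\mathbf Z'(v)\|$.

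Zeng et al. write several of these for a generic pair named $\mathcal G_0,\mathcal G_1$. They apply them, with fixed constants, to consecutive graphs of an arbitrary path, and then minimize over all paths. Any two graphs are consecutive on some path, so the assumptions concern all pairs of graphs. Section 4.5 shows that their theorem fails under the narrower, single-path reading.

To specify the constants in (1), for $k>0$ put $\rho=k(1-\alpha)$ and

$$
\Gamma(k)=k\alpha\sum_{j=0}^{L-1}\rho^j+\rho^L>0,\qquad \beta(k)=1-\frac{\rho^L}{\Gamma(k)}. \tag{2}
$$

With $\kappa=C_{\rm c}C_{\rm lin}$, their constants are $C=C_{\rm W}R\,\Gamma(\kappa)$ and $\beta=\beta(\kappa)$; they write the geometric sum in closed form. Our proof of (1) uses only that $C\ge0$.

### 4.3 Error Bound

We begin with a single model.

**Lemma 1 (Constant loss).** *Under (A)–(F), each model $f$ has a number $c(f)$ such that $\epsilon(f,\mathcal G,i)=c(f)$ for every graph $\mathcal G$ and every item $i$.*

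The proof is in Appendix A.1. The idea is to scale all edge weights and features down to zero. Predictions move at bounded speed, so by (D) the loss moves at speed zero. At the end, the model cannot tell any two graphs apart.

**Theorem 1 (Error bound).** *Assume (A)–(F), for any of the three tasks. Let $\mathcal H_0=\mathcal G_0,\dots,\mathcal H_T=\mathcal G_1$ be any path, and suppose $\|f_{t-1}(\mathcal H_t)-f_t(\mathcal H_t)\|_{\mathcal Y}\le\delta$ for $t=1,\dots,T$. Then*

$$
\xi(f_T,\mathcal G_1)\le\xi(f_0,\mathcal G_0)+C_{\rm f}\,\delta T. \tag{3}
$$

*In particular, (1) holds.*

The proof is in Appendix A.2. Bound (3) is attained: for a node-level task, take $\mathrm{gcn}\equiv0$, the loss $C_{\rm f}|y|$ of a scalar prediction $y$, and the constant models $f_t\equiv t\delta$.

### 4.4 Optimal Path

Theorem 2 of Zeng et al. identifies the paths that minimize the right side of (1).

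**Corollary 1 (Optimal path).** *Fix $T$ and $\delta$, and let $\gamma$ be a geodesic from $\mathcal G_0$ to $\mathcal G_1$. The path $\mathcal H_t=\gamma(t/T)$ minimizes the right side of (1), which then equals*

$$
\xi(f_0,\mathcal G_0)+C_{\rm f}\,\delta T+\frac{C\,d_\beta^{\,q}(\mathcal G_0,\mathcal G_1)}{T^{q-1}}.
$$

Appendix A.3 gives the usual convexity argument, which is also theirs.

### 4.5 Error Bound under a Pathwise Assumption

Lemma 1 shows that (D) is very restrictive. One may therefore prefer to assume less:

- **(D′)** For each $t$, the inequality in (D) holds for the model $f_{t-1}$ on the pair $(\mathcal H_{t-1},\mathcal H_t)$ of the given path.

**Proposition 1 (Pathwise bound).** *Replace (D) by (D′) in the hypotheses of Theorem 1.*

1. *Inequality (1), with the constants of Section 4.2, can fail for each of the three tasks.*
2. *Suppose ReLU is $1$-Lipschitz, as it is for every $\ell_p$ norm. Then, for every $q\ge1$, inequality (1) holds with $C=C_{\rm W}R^q\,\Gamma(\kappa^q)$ and $\beta=\beta(\kappa^q)$.*

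The proof is in Appendix A.4. The discrepancy arises because the original proof raises Lipschitz inequalities to the power $q$ without raising their constants. Part 2 is that coupling argument with the powers restored, and its method is due to Zeng et al.

## 5 Conclusions

The error bound for graph GDA follows from shrinking graphs to zero and summing the training errors. The proof also clarifies what the bound says. Under (A)–(F) the path term is redundant, and a loss such as squared error or cross-entropy satisfies (D) only for models whose loss is the same on all graphs. A bound in which the path matters needs a weaker hypothesis, such as (D′), with the constants of Proposition 1. These findings do not bear on the geodesic construction or the experiments of Zeng et al.

# Appendix

## A Proof

Sections A.1 and A.2 form the complete proof of the main theorem.

### A.1 Proof for Constant Loss

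*Proof of Lemma 1.* For $s\in[0,1]$, let $s\mathcal G=(\mathcal V,s\mathbf A,s\mathbf X)$, with the same node weights as $\mathcal G$.

*Shrinking preserves the loss.* By (A) with the diagonal coupling, each convolution is a Lipschitz function of $(\mathbf A,\mathbf X)$ on the fixed node set $\mathcal V$. Affine maps and ReLU are Lipschitz, and so is the readout, by (E) or by (F) with the diagonal coupling. Hence the composition $s\mapsto f(s\mathcal G)_i$ is $M$-Lipschitz for some finite $M$. By (D), the function $h(s)=\epsilon(f,s\mathcal G,i)$ satisfies

$$
|h(s)-h(s')|\le C_{\rm W}M^q\,|s-s'|^q.
$$

Since $q>1$, we have $h'\equiv0$. Thus $\epsilon(f,\mathcal G,i)=\epsilon(f,0\mathcal G,i)$.

*All zero graphs have the same loss.* In $0\mathcal G$ and $0\mathcal G'$, all edge weights vanish and all nodes of both graphs share one feature vector. The right side of (A) is then zero for every $u,v$, so the nodes again share one feature vector after the first layer, and inductively after every layer. By (E) or (F) where applicable, $f(0\mathcal G)_i=f(0\mathcal G')_j$ for all items $i,j$. Now (D) gives $\epsilon(f,0\mathcal G,i)=\epsilon(f,0\mathcal G',j)$. ∎

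**Remark.** The proof also applies on bounded domains. If edge weights are confined to $[0,1]$ and input features to a convex set, fix a point $x_0$ of that set and shrink along $(s\mathbf A,\ s\mathbf X+(1-s)x_0)$.

### A.2 Proof for Error Bound

*Proof of Theorem 1.* By Lemma 1, $\xi(f,\mathcal G)=c(f)$ for every $\mathcal G$. Averaging (C) over the items of $\mathcal H_t$ gives $c(f_t)\le c(f_{t-1})+C_{\rm f}\delta$. Summing over $t$ proves (3). The last term of (1) is nonnegative, so (1) follows. ∎

### A.3 Proof for Optimal Path

*Proof of Corollary 1.* We first recall why $d_\beta$ satisfies the triangle inequality (see also Bauer et al., 2024). Associate to a graph the kernel

$$
(u,u')\mapsto\big(\beta^{1/q}\mathbf A(u,u'),\ (1-\beta)^{1/q}\mathbf X(u)\big),
$$

and give its values the norm $(|a|^q+\|x\|^q)^{1/q}$. Then $d_\beta$ is the least $L^q(\pi\otimes\pi)$ distance between two kernels. Optimal couplings $\pi$ of $\mathcal G,\mathcal G'$ and $\pi'$ of $\mathcal G',\mathcal G''$ are marginals of the joint law $\pi(u,v)\pi'(v,w)/\mu'(v)$, taken over $\mu'(v)>0$. Minkowski's inequality for two independent samples of this law gives the triangle inequality.

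Together with convexity of $x\mapsto x^q$, this yields, for every path,

$$
\sum_{t=1}^T d_\beta^{\,q}(\mathcal H_{t-1},\mathcal H_t)\ge T^{1-q}\Big(\sum_{t=1}^T d_\beta(\mathcal H_{t-1},\mathcal H_t)\Big)^q\ge T^{1-q}d_\beta^{\,q}(\mathcal G_0,\mathcal G_1).
$$

For $\mathcal H_t=\gamma(t/T)$, each step has length $d_\beta(\mathcal G_0,\mathcal G_1)/T$, and equality holds throughout. ∎

### A.4 Proof for Pathwise Bound

*Proof of Proposition 1, part 1.* Take $q=2$, $L=T=1$ and $\alpha=1/4$. Use scalar embeddings, the loss $\min(y^2,16)$ of a prediction $y$, and

$$
\mathrm{gcn}(\mathcal G)_u=\mathbb E_{v\sim\mu}\mathbf A(u,v),\qquad \phi(z,z')=|z-z'|,\qquad r(\mathbf Z)=\mathbb E_{u,u'\sim\mu}|\mathbf Z(u)-\mathbf Z(u')|.
$$

Let $f_0=f_1$ use $\mathrm{Linear}(x)=8x$, so that $\delta=0$. Assumptions (A), (B), (C), (E) and (F) hold on all graphs with $C_{\rm c}=2$, $C_{\rm lin}=8$, $C_{\rm f}=8$, $C_\phi=1$ and $C_{\rm r}=2$.

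Let $\mathcal G_0$ have one node and $\mathbf A_0=0$. Let $\mathcal G_1$ have two nodes and $\mathbf A_1=\mathrm{diag}(1,0)$. All input features are zero. The prediction on $\mathcal G_0$ is zero for each task, so $\xi(f_0,\mathcal G_0)=0$ and (D′) holds with $C_{\rm W}=1$. For the edge and graph-level tasks, (D′) even holds for every choice of model weights, since the prediction on a one-node graph is always zero.

Here $\Gamma(\kappa)=\kappa=16$ and $\beta=1/4$. The coupling is unique and gives $d_\beta^2(\mathcal G_0,\mathcal G_1)=1/16$. The right side of (1) is therefore $R$, which is $1$, $2$ and $2$ for the node, edge and graph-level tasks. The embeddings on $\mathcal G_1$ are $(4,0)$, so the left side is $8$, $8$ and $4$, respectively. ∎

*Proof of Proposition 1, part 2.* Put $k=\kappa^q$ and $\beta=\beta(k)$. Fix $t$, and let $\pi$ be an optimal coupling for $d_\beta(\mathcal H_{t-1},\mathcal H_t)$. Use primes for the data of $\mathcal H_t$, and let $\mathbf X_l,\mathbf X'_l$ be the features after $l$ layers of $f_{t-1}$. For independent samples $(u,v),(u',v')$ from $\pi$, set

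$$
a=\mathbb E|\mathbf A(u,u')-\mathbf A'(v,v')|^q,\qquad e_l=\mathbb E\|\mathbf X_l(u)-\mathbf X'_l(v)\|^q.
$$

Averaging (A) over $\pi$ and applying (B) and the ReLU bound gives $e_l\le k\big(\alpha a+(1-\alpha)e_{l-1}\big)$. Iterating and using (2),

$$
e_L\le\Gamma(k)\big(\beta a+(1-\beta)e_0\big)=\Gamma(k)\,d_\beta^{\,q}(\mathcal H_{t-1},\mathcal H_t).
$$

Couple the items of the two graphs by $\pi$, by $\pi\otimes\pi$, or trivially, according to the task. The expected $q$-th power of the distance between coupled predictions is at most $R^qe_L$. This is immediate for nodes, and follows from (E) or (F) and convexity of $x\mapsto x^q$ for the other tasks. Hence (C) and then (D′) give

$$
\xi(f_t,\mathcal H_t)\le\xi(f_{t-1},\mathcal H_t)+C_{\rm f}\delta\le\xi(f_{t-1},\mathcal H_{t-1})+C_{\rm f}\delta+C_{\rm W}R^q\,\Gamma(k)\,d_\beta^{\,q}(\mathcal H_{t-1},\mathcal H_t).
$$

Summing over $t$ completes the proof. ∎
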